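# Between $\mathcal H$-Divergence and Jensen-Shannon Divergence: Invariant Representations Through the Dual VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical domain adaptation theory assumes a small $\mathcal H$-divergence, whereas adversarial training seeks a representation with a small Jensen-Shannon divergence. We determine when the first property can be converted into the second while preserving every task in $\mathcal H$, and at what cost. Let $d$ be the dual VC dimension of $\mathcal H$, and let $\Delta_d$ be the divergence defined by XORs of at most $d$ hypotheses. From the source distribution alone, we construct an encoder that preserves every hypothesis up to error $\delta$. For all targets simultaneously, the Jensen-Shannon distance between the encoded domains is at most $\delta^{-d-o(1)}\Delta_d$, and their density ratio differs from one by at most the same amount. The order $d$ and the exponent $d$ are both optimal, already for linear classifiers. In particular, for linear classifiers, a small $\mathcal H\Delta\mathcal H$-divergence guarantees such an invariant representation in the plane and fails to do so in three dimensions. The main tool is a stable Sauer–Shelah lemma: the cells cut out by $m$ hypotheses have degree-$d$ inclusion–exclusion formulas of total weight $m^{d+o(1)}$.

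## 1 Introduction

In domain adaptation (DA), a predictor is trained on a source distribution and used on a different target distribution. The standard theory compares the two through the $\mathcal H$- and $\mathcal H\Delta\mathcal H$-divergences [2]. The standard algorithm, domain adversarial training, learns a representation on which the domains are hard to distinguish [3].

Shui et al. [1] pointed out a gap between the two. With an unrestricted discriminator, adversarial training minimizes a Jensen-Shannon divergence, which can be maximal even when the $\mathcal H$-divergence is tiny. They responded by developing a separate theory based on the Jensen-Shannon divergence.

Their comparison uses the same space for both divergences. An algorithm, however, is free to change the representation, and this leaves a basic question open. *If a hypothesis class cannot distinguish two domains, is there a representation that retains all its hypotheses and on which no discriminator can distinguish them?* A positive answer would mean that the two theories describe the same pairs of domains. A negative answer would mean that enforcing invariance can destroy tasks that transfer without it.

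We show that the answer is governed by the dual VC dimension $d$ of $\mathcal H$.

**Theoretical Insights:** (I) A divergence $\varepsilon$ on XORs of at most $d$ hypotheses can be converted into Jensen-Shannon distance $\varepsilon\delta^{-d-o(1)}$, at error $\delta$ on each task. A lower bound matches this up to the $o(1)$ (Sec. 3.1). (II) XORs of $d-1$ hypotheses do not suffice in general. Hence the $\mathcal H\Delta\mathcal H$ theory agrees with the Jensen-Shannon theory on a class and all its subclasses exactly when $d\le2$ (Sec. 3.1). (III) Behind the upper bound is a quantitative form of the Sauer–Shelah lemma with the optimal exponent, valid for every VC class (Sec. 3.2).

**Practical Implications:** (I) One encoder controls both feature marginal shift and semantic conditional shift, for every labeling function in $\mathcal H$ and without pseudo-labels (Sec. 3.3.1). (II) A small divergence guarantees an exact translation between the domains that nearly preserves every hypothesis (Sec. 3.3.2). (III) The encoder can be built from unlabeled source data alone (Sec. 4).

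All proofs are in the Appendix.

## 2 $\mathcal H$-Divergence and Invariant Representations

Let $\mathcal H$ be a nonempty class of measurable functions $\mathcal X\to\{0,1\}$. Let $\mathcal S$ and $\mathcal T$ be the source and target distributions on $\mathcal X$. The *divergence of order $k$* is
$$
\Delta_k(\mathcal S,\mathcal T)=\sup_{1\le j\le k}\ \sup_{h_1,\dots,h_j\in\mathcal H}\big|\mathcal S(h_1\oplus\dots\oplus h_j=1)-\mathcal T(h_1\oplus\dots\oplus h_j=1)\big|.
$$
Up to the customary factor of two, $\Delta_1$ is the $\mathcal H$-divergence and $\Delta_2$ is the larger of the $\mathcal H$- and $\mathcal H\Delta\mathcal H$-divergences. If $\mathcal H$ contains a constant, $\Delta_2$ is just the $\mathcal H\Delta\mathcal H$-divergence. When the domains carry binary labels, the zero-one risks of every $h\in\mathcal H$ satisfy [2]
$$
R_{\mathcal T}(h)\le R_{\mathcal S}(h)+\Delta_2(\mathcal S,\mathcal T)+\beta,\qquad \beta=\inf_{h'\in\mathcal H}\big[R_{\mathcal S}(h')+R_{\mathcal T}(h')\big].\tag{1}
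$$

The *dual VC dimension* of $\mathcal H$ is the largest $d$ for which some $d$ hypotheses realize all $2^d$ label patterns on $\mathcal X$. It equals $d$ for the halfspaces $\mathbf 1\{a_0+\sum_ia_ix_i\ge0\}$ in $\mathbb R^d$, and also for the decision stumps $\mathbf 1\{x_i\ge a\}$ in $\mathbb R^d$.

An *encoder* $g$ maps $x$ to a random element $Z$ of a finite set $\mathcal Z$, with measurable probabilities $g_z(x)=\Pr[Z=z\mid x]$. It is not told which domain $x$ comes from. The law of $Z$ when $X\sim P$ is denoted by $P^g$. An encoder, together with heads $f_h:\mathcal Z\to\{0,1\}$, is *$\delta$-faithful on $P$* if
$$
\Pr_{X\sim P}[f_h(Z)\ne h(X)]\le\delta\qquad\text{for every }h\in\mathcal H.
$$
The best invariance available at this accuracy is
$$
J_\delta(\mathcal S,\mathcal T)=\inf\sqrt{D_{\rm JS}(\mathcal S^g\|\mathcal T^g)},
$$
where the infimum is over encoders that are $\delta$-faithful on both domains with the same heads.

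We use natural logarithms and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Pinsker's inequality and $D_{\rm KL}\le\chi^2$ give
$$
\tfrac12\mathrm{TV}(P,Q)^2\le D_{\rm JS}(P\|Q)\le\sum_z\frac{(P(z)-Q(z))^2}{2(P(z)+Q(z))}\le\mathrm{TV}(P,Q).\tag{2}
$$

One direction of the comparison is elementary. An XOR of $j$ heads agrees with the corresponding XOR of hypotheses except with probability $j\delta$ on each domain. By (2), for every $k$,
$$
\Delta_k(\mathcal S,\mathcal T)\le2k\delta+\sqrt2\,J_\delta(\mathcal S,\mathcal T).\tag{3}
$$
Our subject is the converse.

### 2.1 A Small $\mathcal H\Delta\mathcal H$-Divergence Does Not Guarantee Invariance

The first counterexample of [1] consists of two interleaved grids on a line, and coarse quantization removes it. The following two examples cannot be removed by any sufficiently faithful encoder. Let $d\ge2$.

**Counterexample 1.** Let $\mathcal H$ be the decision stumps. Let $\mathcal S$ and $\mathcal T$ be uniform on the vertices of $\{0,1\}^d$ of even and odd weight, respectively. Any $d-1$ coordinates have the same law in both domains, so $\Delta_{d-1}=0$, whereas $\Delta_d=1$.

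**Counterexample 2.** Let $\mathcal H$ be all halfspaces. Put $x_i=\sigma_i(d+1)^{n_i}$, with $n$ uniform on $\{1,\dots,N\}^d$. Independently, let $\sigma\in\{\pm1\}^d$ be uniform subject to $\prod_i\sigma_i=1$ under $\mathcal S$, and to $\prod_i\sigma_i=-1$ under $\mathcal T$. Then $\Delta_{d-1}\le d^3/N$ and $\Delta_d=1$ (Appendix A).

In both examples, (3) shows that every encoder that is $\frac1{4d}$-faithful on both domains has $D_{\rm JS}(\mathcal S^g\|\mathcal T^g)\ge\frac18$. For $d\ge3$, this happens while the divergence term in (1) is arbitrarily small.

## 3 From $\mathcal H$-Divergence to Jensen-Shannon Divergence

Fix an integer $d\ge1$ and a number $\kappa\in(0,1]$. The letter $C$ denotes constants depending only on $d$ and $\kappa$, and $C_d$ denotes constants depending only on $d$.

### 3.1 Upper and Lower Invariance Bound

**Theorem 1 (Upper Bound).** *Let $\mathcal H$ have dual VC dimension at most $d$, let $\delta\in(0,1)$, and set $\Lambda=C\delta^{-d-\kappa}$. For every distribution $P$ there is an encoder $g$, $\delta$-faithful on $P$, such that for all distributions $Q,Q'$ and all $z\in\mathcal Z$, $h\in\mathcal H$, $y\in\{0,1\}$,*
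$$
|Q^g(z)-Q'^g(z)|\le\Lambda\,\Delta_d(Q,Q')\,P^g(z),\tag{4}
$$
$$
\Big|\Pr_Q[Z=z,\,h(X)=y]-\Pr_{Q'}[Z=z,\,h(X)=y]\Big|\le\Lambda\,\Delta_d(Q,Q')\,P^g(z).\tag{5}
$$
*Consequently:*

*(a) The encoder for $P=\mathcal S$ satisfies, for every target $\mathcal T$,*
$$
\max_z\left|\frac{\mathcal T^g(z)}{\mathcal S^g(z)}-1\right|\le\Lambda\Delta_d(\mathcal S,\mathcal T),\qquad\sqrt{D_{\rm JS}(\mathcal S^g\|\mathcal T^g)}\le\Lambda\Delta_d(\mathcal S,\mathcal T),
$$
*and it is $(\delta+\Lambda\Delta_d(\mathcal S,\mathcal T))$-faithful on $\mathcal T$ with the same heads.*

*(b) For all $\mathcal S,\mathcal T$, we have $J_{2\delta}(\mathcal S,\mathcal T)\le\Lambda\Delta_d(\mathcal S,\mathcal T)$.*

No metric, density or overlap assumption is made. The two domains may have disjoint supports, and the encoder in (a) is fixed before the target is chosen. The next result shows that knowing the target cannot improve the exponent. Neither can testing XORs of a higher fixed order.

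**Theorem 2 (Lower Bound).** *Let $\mathcal H$ be any class of halfspaces in $\mathbb R^d$ that contains the decision stumps. For every $k\ge1$ there is $c_{d,k}>0$ such that, for all $0<\delta\le\frac1{8d}$ and $0<\varepsilon\le1$, some finitely supported $\mathcal S,\mathcal T$ satisfy*
$$
\Delta_k(\mathcal S,\mathcal T)\le\varepsilon,\qquad J_\delta(\mathcal S,\mathcal T)\ge c_{d,k}\min\{1,\varepsilon\delta^{-d}\}.
$$

For fixed $d$, the worst value of $J_\delta$ subject to $\Delta_d\le\varepsilon$ is therefore $\min\{1,\varepsilon\delta^{-d}\}$, up to a factor $\delta^{-o(1)}$ that is uniform in $\varepsilon$.

Say that $\Delta_k$ *controls invariance* for a class if, for every $\delta>0$, we have $J_\delta(\mathcal S,\mathcal T)\to0$ as $\Delta_k(\mathcal S,\mathcal T)\to0$, uniformly over pairs of domains. Both quantities are computed for that class.

**Corollary 1 (Characterization).** *The divergence $\Delta_k$ controls invariance for every nonempty subclass of $\mathcal H$ if and only if $\mathcal H$ has dual VC dimension at most $k$. For the class of all halfspaces in $\mathbb R^d$, it controls invariance if and only if $k\ge d$.*

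### 3.2 A Stable Sauer–Shelah Lemma

A list $h_1,\dots,h_m$ of hypotheses partitions $\mathcal X$ into *cells*, the nonempty sets $\{h_1=y_1,\dots,h_m=y_m\}$. Write $\chi_h=(-1)^h$. A product of $j$ such functions is a *parity of order $j$*, and the constant $1$ has order zero. The *weight* of $f:\mathcal X\to\mathbb R$ is
$$
w(f)=\inf\Big\{\sum_i|a_i|:\ f=\sum_ia_i\psi_i\text{ on }\mathcal X,\ \text{each }\psi_i\text{ a parity of order at most }d\Big\},
$$
where the sums are finite. For a set $c$, write $w(c)=w(\mathbf 1_c)$. The weight is a norm on the span of these parities, and $w(f)\ge\sup|f|$. For $f$ in this span,
$$
|\mathbb E_Qf-\mathbb E_{Q'}f|\le2\,w(f)\,\Delta_d(Q,Q').\tag{6}
$$

The Sauer–Shelah lemma bounds the number of cells by $O(m^d)$. Its algebraic proof [9, 10] shows that every cell has finite weight, but tracking coefficients in that proof gives a bound exponential in $m$. We show that the total weight is barely larger than the Sauer–Shelah bound.

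**Theorem 3.** *Let $\mathcal H$ have dual VC dimension at most $d$. For every list of $m\ge1$ hypotheses and every $\tau\in(0,\frac12]$,*
$$
\sum_{\text{cells }c}w(c)\le C_d\,\tau^{-2d/\tau}\,m^{d(1+4\tau)}.
$$
*In particular, the sum is at most $Cm^{d+\kappa}$.*

For large $m$, the choice $\tau=\sqrt{\log\log m/\log m}$ gives $C_dm^d\exp\big(O(d\sqrt{\log m\log\log m})\big)$. The exponent $d$ is optimal, since every cell has weight at least one and $m$ stumps can create $(m/d)^d$ cells. By (6), the joint laws of any $m$ hypotheses under two domains are within total variation $m^{d+o(1)}\Delta_d$.

### 3.3 Theoretical Applications

From now on, $\mathcal H$ has dual VC dimension at most $d$ unless stated otherwise.

#### 3.3.1 Application I: Arbitrary Heads and Conditional Shift

**Corollary 2.** *Let $g$ be the encoder of Theorem 1(a), and write $\Delta_d=\Delta_d(\mathcal S,\mathcal T)$.*

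*(a) For arbitrary binary labels on the two domains, every head $f:\mathcal Z\to\{0,1\}$ satisfies*
$$
R_{\mathcal T}(f\circ g)\le R_{\mathcal S}(f\circ g)+\Lambda\Delta_d+\beta.
$$

*(b) If both domains are labeled by the same $h\in\mathcal H$, then*
$$
\sum_y\big(\mathcal S(y)+\mathcal T(y)\big)\,D_{\rm JS}\big(\mathcal S(z|y)\,\|\,\mathcal T(z|y)\big)\le4\Lambda\Delta_d,
$$
*where the sum is over labels that occur in both domains.*

Part (a) extends (1), at the price of the factor $\Lambda$ and the order $d$, to heads of unrestricted capacity. The sum in (b) is the semantic conditional shift that Shui et al. [1] minimize using pseudo-labels. Here it is bounded for all labeling functions in $\mathcal H$ at once.

#### 3.3.2 Application II: Label-Preserving Domain Translation

A coupling of $\mathcal S$ and $\mathcal T$ describes a randomized translation of one domain onto the other. The useful translations are those that rarely change a label.

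**Theorem 4.** *If $\Delta_d(\mathcal S,\mathcal T)\le\varepsilon$ with $0<\varepsilon\le1$, there is a coupling $(X_s,X_t)$ of $\mathcal S$ and $\mathcal T$ such that*
$$
\sup_{h\in\mathcal H}\Pr[h(X_s)\ne h(X_t)]\le C\varepsilon^{1/(d+\kappa)}.
$$
*For each class in Theorem 2 and each such $\varepsilon$, there are domains with $\Delta_d\le\varepsilon$ for which the supremum is at least $\varepsilon^{1/d}/C_d$ under every coupling.*

For halfspaces, this is a distribution-free and affine-invariant stability theorem of Cramér–Wold type. Counterexample 2 shows that it fails if only $d-1$ halfspaces are tested at a time.

## 4 Principles for Representation Learning

The encoder of Theorem 1 follows one rule: *reveal a region only if its probability is large compared with its weight.* By (6), the probability of such a region can change only by a small relative amount when $\Delta_d$ is small.

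> **Construction of the Encoder**
>
> (I) *Quantize.* Build nested partitions of $\mathcal X$ from longer and longer lists of hypotheses.
>
> (II) *Stop early.* Follow the input down the partitions. Stop before entering a cell whose weight is too large for its probability. Also stop a small random fraction of the other inputs, so that stopping does not itself reveal the domain.
>
> (III) *Randomize.* Mix over the hierarchies, so that each hypothesis is preserved.

Theorem 3 ensures that step (II) costs little accuracy. Since the reference distribution in Theorem 1 is arbitrary, it can be empirical.

**Corollary 3.** *Assume the usual measurability conditions for uniform convergence, which hold for countable classes and for halfspaces. Let $\delta\le\frac12$ and $p\in(0,1)$. Apply Theorem 1 to the empirical distribution of $n\ge C\delta^{-2(d+1+\kappa)}\log(2/p)$ independent unlabeled source points. With probability at least $1-p$, the encoder is $2\delta$-faithful on $\mathcal S$ and*
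$$
|\mathcal T^g(z)-\mathcal S^g(z)|\le2\Lambda\,\Delta_d(\mathcal S,\mathcal T)\,\mathcal S^g(z)\qquad\text{for all }\mathcal T\text{ and }z.
$$

We do not claim that this sample size is optimal, or that gradient-based training finds this encoder.

## 5 Related Work

The closest work is that of Shui et al. [1], whose separation of the two divergences prompted our question. Other work bounds the target risk of a given representation, or shows that invariance can be harmful when labels shift or information is discarded [4, 5]. Acuna et al. [6] connect theory to adversarial training by restricting the variational form of an $f$-divergence to the hypothesis class. Bai et al. [7] show that restricted discriminators can control strong distances within particular families of distributions. Theorem 1 bounds the unrestricted divergence of a representation for arbitrary distributions. Hu et al. [8] study one encoder with task-specific decoders, and show that the dual VC dimension governs how much it must store. Our faithfulness requirement is of the same kind, while our objective is invariance across domains.

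The algebraic proof of the Sauer–Shelah lemma is due to Frankl and Pach [9] and Smolensky [10]. Short inclusion–exclusion formulas are known for geometric families such as balls and halfspaces [11]. For arbitrary families of $m$ sets with $R$ cells, Goaoc et al. [12] obtain formulas with $R^{O(\log^2m)}$ terms and coefficients $\pm1$. In our setting this gives $m^{O(d\log^2m)}$ terms. Theorem 3 allows real coefficients, and attains degree $d$ and the optimal polynomial exponent. We are not aware of an earlier published polynomial bound for general VC classes.

Several ingredients are borrowed. We use the one-inclusion graph bound of Haussler, Littlestone and Warmuth [13]. The use of a few coordinates to isolate a pattern appears in partial identification [14]. Our stopping rule is in the spirit of the Calderón–Zygmund decomposition, and the coupling uses the standard transport along nested partitions. Passing from an average hypothesis to every hypothesis parallels the reweighting argument for low crossing numbers [15]. Zaitsev [16] showed that planar distributions can have uniformly close one-dimensional projections while differing on a quadrant, which is the case $d=2$ of the phenomenon in Counterexample 2. The stretched grid used for Theorem 2 follows Bukh, Matoušek and Nivasch [17].

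## 6 Conclusion

We determined when a small hypothesis-based divergence can be converted into Jensen-Shannon invariance without losing any hypothesis. The dual VC dimension gives both the required order of the divergence and the worst-case exponent of the conversion. The results concern binary tasks and fixed $d$, and our constants grow rapidly with $d$. It remains open whether the subpolynomial factor in Theorem 3 can be removed.

## Appendix A. Verification of Counterexample 2

The XOR of the $d$ hypotheses $\mathbf 1\{x_i\ge0\}$ separates the domains, so $\Delta_d=1$.

Put $L=d+1$ and $x_0=1$, and consider a halfspace $\mathbf 1\{\sum_{i=0}^da_ix_i\ge0\}$. For $0\le i<j\le d$ with $a_ia_j\ne0$, call the pair *tied* if
$$
L^{-1}<|a_jx_j|/|a_ix_i|<L.
$$
This event depends only on $n$. Given the other coordinates of $n$, it holds for at most two values of $n_j$, so it has probability at most $2/N$.

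If no pair is tied and not all coefficients vanish, the largest term exceeds the sum of the others in absolute value. Thus, given such an $n$, the halfspace is a function of at most one sign $\sigma_i$.

Now take at most $d-1$ halfspaces. The probability that one of them has a tied pair is at most
$$
(d-1)\binom{d+1}2\frac2N\le\frac{d^3}N.
$$
For every other $n$, their XOR depends on at most $d-1$ signs, and these have the same law in both domains. Hence $\Delta_{d-1}\le d^3/N$. $\square$

## Appendix B. The Stable Sauer–Shelah Lemma

Lists may contain repetitions, and $\mathcal X$ is the only cell of the empty list. We say that a cell $c$ *splits* into $u,v$ if these are the sets $c\cap\{h=0\}$ and $c\cap\{h=1\}$, in either order, for some $h\in\mathcal H$, and both are nonempty.

### B.1 Degree Reduction

**Lemma 1.** *Every cell of a list of $n$ hypotheses has weight at most $2^{(d+1)n}$. Moreover, for every $f$ of finite weight, every $h\in\mathcal H$ and every $y\in\{0,1\}$,*
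$$
w(f\cdot\mathbf 1\{h=y\})\le2^dw(f).\tag{7}
$$

*Proof.* Any $d+1$ hypotheses miss some pattern $(y_i)$, so
$$
\prod_{i=1}^{d+1}\big(1+(-1)^{y_i}\chi_{h_i}\big)=0\quad\text{on }\mathcal X.
$$
Expanding the product expresses their parity as a signed sum of $2^{d+1}-1$ parities of lower order. By induction on $j$, a parity of order $j$ has weight at most $2^{(d+1)j}$. The indicator of a cell is an average of signed parities of order at most $n$, which proves the first claim.

For the second, write $\mathbf 1\{h=y\}=(1\pm\chi_h)/2$. The same expansion gives $w(f\chi_h)\le(2^{d+1}-1)w(f)$, and (7) follows. $\square$

### B.2 Deleting One Hypothesis

We use the one-inclusion bound [13]: *if $V\subseteq\{0,1\}^n$ has VC dimension at most $d$, then at most $d|V|$ unordered pairs in $V$ differ in exactly one coordinate.*

**Lemma 2.** *Let $\omega\in[1,2]$. Let $\varphi$ assign a finite nonnegative number to each cell, depending only on the cell as a subset of $\mathcal X$. Suppose that whenever $c$ splits into $u,v$,*
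$$
\varphi(u)+\varphi(v)-\varphi(c)\le\omega\min\{\varphi(u),\varphi(v)\}.\tag{8}
$$
*For a list $A$, let $\Phi(A)$ be the sum of $\varphi$ over its cells. Let $F(m)$ be the supremum of $\Phi$ over lists of length at most $m$. Then $F(m)\le F(2d+1)\,m^{\omega d}$ for all $m\ge1$.*

*Proof.* The claim is immediate for $m\le2d+1$. Let $A$ have length $n\ge2d+2$. The label patterns of its cells form a subset of $\{0,1\}^n$ of VC dimension at most $d$. Join two cells by an edge if their patterns differ in exactly one position.

Deleting position $i$ merges the endpoints of each edge in direction $i$ and leaves all other cells unchanged. Writing $A-i$ for the shorter list, (8) gives
$$
\sum_{i=1}^n\big(\Phi(A)-\Phi(A-i)\big)\le\omega\sum_{\text{edges }uv}\min\{\varphi(u),\varphi(v)\}.
$$
Apply the one-inclusion bound to the cells with $\varphi>t$, and integrate over $t$:
$$
\sum_{\text{edges }uv}\min\{\varphi(u),\varphi(v)\}\le\int_0^\infty d\cdot\#\{c:\varphi(c)>t\}\,\mathrm dt=d\,\Phi(A).
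$$
Hence $(n-\omega d)\Phi(A)\le nF(n-1)$, and so
$$
F(n)\le\frac n{n-\omega d}F(n-1)\le\exp\Big(\frac{\omega d}{n-2d}\Big)F(n-1).
$$
Multiply these inequalities and use $\sum_{n=2d+2}^m(n-2d)^{-1}\le\log m$. $\square$

The weight itself satisfies (8) with $\omega=2$. Indeed, $\mathbf 1_u=\mathbf 1_c-\mathbf 1_v$ gives $w(u)\le w(c)+w(v)$, and likewise with $u,v$ exchanged. Put $B=2^{(d+2)(2d+1)}$. Lemmas 1 and 2 then give, for lists of length at most $m$,
$$
\sum_cw(c)\le Bm^{2d}.\tag{9}
$$

### B.3 Proof of Theorem 3

The factor $\omega=2$ allows for two heavy cells whose union is light. To halve the exponent, we replace $w$ by a maximal function for which this cannot happen.

Put $q=1-\tau$ and $\eta=\tau^{1/\tau}$. For a cell $c$, define
$$
w^*(c)=\sup_{k\ge0}\ \sup_{c'}\ (1-\eta)^k\,w(c\cap c'),
$$
where $c'$ ranges over the cells of all lists of $k$ hypotheses. Taking $k=0$ shows that $w^*(c)\ge w(c)\ge1$.

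*Step 1: short lists.* Let $c$ come from a list of length at most $n$, with $n\ge1$. By (9), $w(c\cap c')\le B(n+k)^{2d}$. Hence $w^*(c)$ is finite. For $n=2d+1$ we have
$$
(n+k)^{2d}\le\Big(\frac n\eta\Big)^{2d}\Big(1+\frac{\eta k}n\Big)^{2d}\le\Big(\frac n\eta\Big)^{2d}e^{\eta k}.
$$
Therefore every cell of a list of length at most $2d+1$ satisfies
$$
w^*(c)\le B\Big(\frac{2d+1}\eta\Big)^{2d}.\tag{10}
$$

*Step 2: one split.* Let $c$ split into $u,v$, with $a=w^*(u)\ge b=w^*(v)$. The triangle inequality $w(u\cap c')\le w(c\cap c')+w(v\cap c')$ gives
$$
w^*(c)\ge a-b.
$$
Also, $u=c\cap\{h=y\}$ for some $h,y$. Thus $u\cap c'=c\cap(c'\cap\{h=y\})$, and the set in parentheses uses one more hypothesis than $c'$. This gives
$$
w^*(c)\ge(1-\eta)a.
$$
Put $s=\min\{\eta,b/a\}$. Together the two bounds give $w^*(c)\ge(1-s)a$. Moreover,
$$
s=s^\tau s^q\le\eta^\tau(b/a)^q=\tau(b/a)^q.
$$
Since $(1-s)^q\ge1-s$, it follows that
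$$
w^*(c)^q\ge(1-s)a^q\ge a^q-\tau b^q.
$$
So $\varphi=(w^*)^q$ satisfies (8) with $\omega=1+\tau$.

*Step 3: summation.* A list of length at most $2d+1$ has at most $2^{2d+1}$ cells. For a list of length $m$, Lemma 2 and (10) give
$$
\sum_cw(c)\le\Big(\sum_cw^*(c)^q\Big)^{1/q}\le2^{(2d+1)/q}\,B\Big(\frac{2d+1}\eta\Big)^{2d}m^{d(1+\tau)/(1-\tau)}.
$$
Finally, $1/q\le2$, $\eta^{-2d}=\tau^{-2d/\tau}$ and $(1+\tau)/(1-\tau)\le1+4\tau$. This proves the main bound. Taking $\tau=\kappa/(4d)$ gives $Cm^{d+\kappa}$. $\square$

## Appendix C. Invariance: Upper Bound

Put $\gamma=d+\kappa>1$. We use two standard results.

* **Finite covers.** A class of dual VC dimension at most $d$ has VC dimension less than $2^{d+1}$ [19]. Hence, for every $P$ and $r>0$, there is a finite $\mathcal H_0\subseteq\mathcal H$ such that each $h\in\mathcal H$ has some $h_0\in\mathcal H_0$ with $P(h\ne h_0)\le r$ [20]. We call $\mathcal H_0$ an $r$-cover under $P$.
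* **Nets** [18]. Consider a family of VC dimension at most $v$ on a finite probability space, and let $r\le\frac12$. Some set of $O_v(r^{-1}\log(1/r))$ points meets every member of the family whose probability exceeds $r$.

### C.1 Hierarchies of Partitions

Fix a finite $\mathcal H_0\subseteq\mathcal H$. A *hierarchy of depth $\ell$* is a sequence of partitions $\Pi_0=\{\mathcal X\},\Pi_1,\dots,\Pi_\ell$ into the cells of nested subsets of $\mathcal H_0$. There are finitely many hierarchies of each depth.

**Lemma 3.** *There is $K=K(d,\kappa)\ge1$ with the following property. For every distribution $\mu$ on $\mathcal H_0$ and every $\ell\ge0$, some hierarchy of depth $\ell$ satisfies*
$$
\mu\{h:h(x)\ne h(x')\}\le2^{-j}\quad\text{whenever }x,x'\text{ share a cell of }\Pi_j,\tag{11}
$$
$$
\sum_{j=0}^{\ell-1}2^{-j}\sum_{c\in\Pi_{j+1}}w(c)\le K2^{\ell(\gamma-1)}.\tag{12}
$$

*Proof.* Consider the sets $\{h\in\mathcal H_0:h(x)\ne h(x')\}$, indexed by pairs $x,x'$. By the Sauer–Shelah lemma they have at most $(n+1)^{2d}$ traces on any $n$ hypotheses. Their VC dimension is therefore at most $C_d$.

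For each $j\ge1$, choose a $2^{-j}$-net for this family under $\mu$. Let $\Pi_j$ be generated by the union of the first $j$ nets. Two points in the same cell agree on the $j$-th net, which gives (11).

This union contains at most $C_d\,j2^j$ hypotheses. Theorem 3, with $\kappa/2$ in place of $\kappa$, gives
$$
\sum_{c\in\Pi_j}w(c)\le C(j2^j)^{d+\kappa/2}\le C2^{j\gamma}.
$$
Since $\gamma>1$, summing the geometric series gives (12). $\square$

### C.2 The Encoder of One Hierarchy

Let $\ell$ be the least integer with $2^\ell\ge4/\delta$, and set $\lambda=2K2^{\ell\gamma}$. Then $1\le\lambda\le C\delta^{-\gamma}$.

View a hierarchy as a rooted tree, treating cells at different levels as different nodes. Call a node $c$ *good* if $w(c)\le\lambda P(c)$, and *bad* otherwise. The root is good because $w(\mathcal X)=1$. Good nodes have positive probability because $w(c)\ge1$.

For a good node $c$ at a level $j<\ell$, let $E_c$ be the union of its bad children, and put
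$$
b_c=\sum_{u\text{ a bad child of }c}w(u),\qquad t_c=\min\Big\{1,\frac{b_c}{\lambda P(c)}\Big\}.
$$
At level $\ell$, put $t_c=1$, $E_c=\emptyset$ and $b_c=0$.

On input $x$, the encoder starts at the root. At a node $c$, it stops if $x\in E_c$. Otherwise it stops with probability $t_c$, and with the remaining probability moves to the child containing $x$. It outputs the node at which it stops. Only good nodes are visited.

Fix a point $x_c$ in every cell $c$, and use the heads $f_h(c)=h(x_c)$ for $h\in\mathcal H_0$.

**Lemma 4.** *For every hierarchy and every output $c$,*
$$
w(g_c)\le2\lambda\,\mathbb E_Pg_c.\tag{13}
$$
*If the hierarchy satisfies (11) and (12), then $\mathbb E_{h\sim\mu}\Pr_P[f_h(Z)\ne h(X)]\le\delta/2$.*

*Proof.* Suppose $c$ and all its ancestors are good, since otherwise $g_c=0$. Every $x\in c$ reaches $c$ with the same probability $\alpha_c$, namely the product of $1-t_a$ over the proper ancestors $a$. Hence
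$$
g_c=\alpha_c\big(t_c\mathbf 1_c+(1-t_c)\mathbf 1_{E_c}\big).
$$
Either $t_c=1$ or $b_c=t_c\lambda P(c)$. In both cases $(1-t_c)b_c\le t_c\lambda P(c)$. Therefore
$$
w(g_c)\le\alpha_c\big(t_cw(c)+(1-t_c)b_c\big)\le2\lambda\alpha_ct_cP(c)\le2\lambda\,\mathbb E_Pg_c.
$$

For the second claim, note that each bad child $u$ has $P(u)<w(u)/\lambda$. The probability of stopping at a node $c$ of level $j<\ell$ is thus at most
$$
t_cP(c)+P(E_c)\le2b_c/\lambda.
$$
The input always lies in the output cell. By (11), stopping at level $j$ costs at most $2^{-j}$ in $\mu$-average error. By (12), the total error is at most
$$
2^{-\ell}+\frac2\lambda\sum_{j<\ell}2^{-j}\sum_{u\in\Pi_{j+1}}w(u)\le2^{-\ell}+\frac{2K2^{\ell(\gamma-1)}}\lambda=2^{1-\ell}\le\frac\delta2.\qquad\square
$$

### C.3 Proof of Theorem 1

Let $\mathcal H_0$ be a $\delta/2$-cover under $P$. Consider the finite zero-sum game in which one player chooses a hierarchy of depth $\ell$ and the other chooses $h\in\mathcal H_0$. The loss is $\Pr_P[f_h(Z)\ne h(X)]$.

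By Lemmas 3 and 4, every mixed strategy $\mu$ of the second player has a response with loss at most $\delta/2$. The minimax theorem gives a distribution over hierarchies with loss at most $\delta/2$ against every $h\in\mathcal H_0$.

The final encoder draws a hierarchy from this distribution, independently of $x$. It outputs the hierarchy together with the stopping node. Each $h\in\mathcal H$ uses the head of its representative in $\mathcal H_0$. This encoder is $\delta$-faithful on $P$.

Each function $g_z$ is a nonnegative multiple of a function in (13), so
$$
w(g_z)\le2\lambda P^g(z).
$$
In particular, $P^g(z)=0$ implies that $g_z$ vanishes identically, and we discard such outputs. By (7),
$$
w(g_z\mathbf 1\{h=y\})\le2^{d+1}\lambda P^g(z).
$$
Now (6) gives (4) and (5) whenever $\Lambda\ge2^{d+2}\lambda$, which holds for a suitable $C$.

For (a), take $P=\mathcal S$. The ratio bound is (4), and (2) gives $D_{\rm JS}\le(\Lambda\Delta_d)^2/2$. Summing (5) over $z$, with $y=1-f_h(z)$, shows that the errors of $f_h$ on the two domains differ by at most $\Lambda\Delta_d$.

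For (b), take $P=(\mathcal S+\mathcal T)/2$. The encoder is then $2\delta$-faithful on both domains, and (2) and (4) give $D_{\rm JS}\le(\Lambda\Delta_d)^2/4$. $\square$

## Appendix D. Invariance: Lower Bound

### D.1 A Stretched Checkerboard

Let $m\ge2$ be even, and put $N=m^d$ and $L=d+1$. Identify $n\in\{1,\dots,N\}^d$ with the point $x\in\mathbb R^d$ given by $x_i=L^{N^in_i}$. Let $U$ be uniform on these points. For $\rho\in(0,1]$, put
$$
s(n)=\prod_{i=1}^d(-1)^{\lceil mn_i/N\rceil},\qquad\mathcal S=(1+\rho s)U,\qquad\mathcal T=(1-\rho s)U.
$$
Since $m$ is even, $\mathbb E_Us=0$. So $\mathcal S$ and $\mathcal T$ are probability distributions, and their average is $U$.

Up to a fixed sign, $s$ is the parity of the $d(m-1)$ functions
$$
\mathbf 1\{n_i>pN/m\},\qquad1\le i\le d,\quad1\le p\le m-1.\tag{14}
$$
Each of them is the restriction of a decision stump to the grid.

**Lemma 5.** *For halfspaces, $\Delta_k(\mathcal S,\mathcal T)\le C_0\rho m^{-d}$, where $C_0\ge1$ depends only on $d$ and $k$.*

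*Proof.* Each factor of $s$ alternates in sign on blocks of length $N/m$. Its sum over any interval therefore has absolute value at most $N/m$. Consequently, every box $I$, that is, every product of intervals, satisfies
$$
|\mathbb E_U[s\mathbf 1_I]|\le m^{-d}.\tag{15}
$$

Consider a halfspace with coefficients $a_0,\dots,a_d$, and set $x_0=1$ and $n_0=0$. For $i<j$ with $a_ia_j\ne0$, put $\theta=-N^{-j}\log_L|a_j/a_i|$. Then
$$
\log_L\frac{|a_jx_j|}{|a_ix_i|}=N^j(n_j-\theta)-N^in_i,\qquad0\le N^in_i\le N^j.
$$
This logarithm is at least $1$ if $n_j\ge\theta+2$, and at most $-1$ if $n_j\le\theta-1$. At most three values of $n_j$ remain. Call the points with these values exceptional, and cut coordinate $j$ at $\theta$.

Do this for every pair in each of at most $k$ halfspaces. There are at most $r=k\binom{d+1}2$ cuts. They produce at most $(r+1)^d$ boxes, and the exceptional points have $U$-probability at most $3r/N$.

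On the nonexceptional points of one box, the nonzero terms of each halfspace have a fixed order by absolute value, with consecutive ratios at least $L$. The largest term determines the sign. Since all $x_i$ are positive, each halfspace is constant on these points.

The XOR of the halfspaces therefore agrees with the indicator of a union of boxes outside the exceptional set. Since $\mathcal S-\mathcal T=2\rho sU$, (15) gives
$$
\Delta_k(\mathcal S,\mathcal T)\le2\rho\big((r+1)^d+3r\big)m^{-d}.\qquad\square
$$

### D.2 Proof of Theorem 2

Take $m=2\lfloor1/(8d\delta)\rfloor$, so that $\frac1{8d\delta}\le m\le\frac1{4d\delta}$. Take $\rho=\min\{1,\varepsilon m^d/C_0\}$. Lemma 5 gives $\Delta_k\le\varepsilon$.

An encoder that is $\delta$-faithful on both domains is $\delta$-faithful on $U$. Combining the heads of the stumps (14) gives a function $\hat s:\mathcal Z\to\{\pm1\}$ with
$$
\Pr_U[\hat s(Z)\ne s]\le d(m-1)\delta\le\tfrac14.
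$$
Hence
$$
\mathrm{TV}(\mathcal S^g,\mathcal T^g)\ge\tfrac12\big(\mathbb E_{\mathcal S}\hat s(Z)-\mathbb E_{\mathcal T}\hat s(Z)\big)=\rho\,\mathbb E_U[s\,\hat s(Z)]\ge\rho/2.
$$
By (2), $J_\delta\ge\rho/(2\sqrt2)\ge c_{d,k}\min\{1,\varepsilon\delta^{-d}\}$. $\square$

### D.3 Proof of Corollary 1

If $\mathcal H$ has dual VC dimension at most $k$, so does every subclass. Theorem 1(b) then applies with $d=k$.

Otherwise, choose $k+1$ hypotheses that realize all patterns, and one point for each pattern. Let $\mathcal S$ and $\mathcal T$ be uniform on the points with even and odd patterns. For this subclass, $\Delta_k=0$ and $\Delta_{k+1}=1$. By (3), $J_\delta\ge1/(2\sqrt2)$ whenever $\delta\le\frac1{4(k+1)}$.

For halfspaces, sufficiency follows from Theorem 1(b) and $\Delta_d\le\Delta_k$ for $k\ge d$. Necessity follows from Counterexample 2. $\square$

## Appendix E. Proofs of the Applications

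### E.1 Proof of Corollary 2

(a) Fix $h\in\mathcal H$. Summing (5) over $z$ with $y=1-f(z)$ gives
$$
\Pr_{\mathcal T}[f(Z)\ne h(X)]\le\Pr_{\mathcal S}[f(Z)\ne h(X)]+\Lambda\Delta_d.
$$
Applying the triangle inequality on each domain,
$$
R_{\mathcal T}(f\circ g)\le R_{\mathcal T}(h)+R_{\mathcal S}(h)+R_{\mathcal S}(f\circ g)+\Lambda\Delta_d.
$$
Take the infimum over $h$.

(b) Put $e_y=\sum_z|\mathcal S(z,y)-\mathcal T(z,y)|$. By (5), $e_y\le\Lambda\Delta_d$. For each $z$,
$$
\mathcal S(y)\,|\mathcal S(z|y)-\mathcal T(z|y)|\le|\mathcal S(z,y)-\mathcal T(z,y)|+|\mathcal S(y)-\mathcal T(y)|\,\mathcal T(z|y).
$$
Summing over $z$ and using $|\mathcal S(y)-\mathcal T(y)|\le e_y$ gives
$$
\mathcal S(y)\,\mathrm{TV}\big(\mathcal S(\cdot|y),\mathcal T(\cdot|y)\big)\le e_y.
$$
The same holds with $\mathcal T(y)$ as the first factor. Add these bounds over both labels and use $D_{\rm JS}\le\mathrm{TV}$. $\square$

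### E.2 Proof of Theorem 4

Put $\gamma=d+\kappa$, and choose $\ell\ge0$ with $2^{-\ell}\le\varepsilon^{1/\gamma}<2^{1-\ell}$. Let $\mathcal H_0$ be an $\varepsilon^{1/\gamma}$-cover under $(\mathcal S+\mathcal T)/2$.

Each hierarchy of depth $\ell$ defines a coupling as follows. First match as much source and target mass as possible inside each cell of $\Pi_\ell$. Then match as much of the remainder as possible inside each cell of $\Pi_{\ell-1}$, and continue up to the root. This couples the two distributions on the leaves. Given the pair of leaves, draw the two points independently from the corresponding conditional distributions.

After level $j$ is processed, the total mass matched inside a cell $c\in\Pi_j$ is $\min\{\mathcal S(c),\mathcal T(c)\}$. By (6), the probability that $\Pi_j$ separates the two points is therefore at most
$$
\tfrac12\sum_{c\in\Pi_j}|\mathcal S(c)-\mathcal T(c)|\le\varepsilon\sum_{c\in\Pi_j}w(c).
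$$

Given a distribution $\mu$ on $\mathcal H_0$, use the hierarchy of Lemma 3. Splitting according to the last level at which the points share a cell, (11) and (12) give
$$
\mathbb E_{h\sim\mu}\Pr[h(X_s)\ne h(X_t)]\le2^{-\ell}+\varepsilon K2^{\ell(\gamma-1)}\le(1+2^\gamma K)\,\varepsilon^{1/\gamma}.
$$
A mixture of couplings is a coupling. The finite minimax theorem thus gives one coupling that satisfies this bound for every $h\in\mathcal H_0$. Passing from $\mathcal H_0$ to $\mathcal H$ adds at most $2\varepsilon^{1/\gamma}$.

For the lower bound, use Appendix D.1 with $\rho=1$ and $k=d$. Let $m$ be the least positive even integer with $C_0m^{-d}\le\varepsilon$. Then $\Delta_d\le\varepsilon$ and $m\le C_d\varepsilon^{-1/d}$. The domains are supported on $\{s=1\}$ and $\{s=-1\}$. Under any coupling, at least one of the stumps (14) therefore separates the two points almost surely. One of these stumps does so with probability at least $1/(dm)$. $\square$

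### E.3 Proof of Corollary 3

By [19] and the Sauer–Shelah lemma, the XORs of at most $d$ hypotheses form a class of VC dimension at most $C_d$. Let $\hat{\mathcal S}$ be the empirical distribution. Uniform convergence for VC classes [21] gives, with probability at least $1-p$,
$$
\Delta_d(\hat{\mathcal S},\mathcal S)\le C_d\sqrt{\log(2/p)/n}.
$$
For the stated $n$, with $C$ large enough, this implies $\Lambda\Delta_d(\hat{\mathcal S},\mathcal S)\le\delta\le\frac12$.

Apply Theorem 1(a) with source $\hat{\mathcal S}$ and target $\mathcal S$. The encoder is $2\delta$-faithful on $\mathcal S$, and $\hat{\mathcal S}^g(z)\le2\mathcal S^g(z)$ for every $z$. Inequality (4), with $P=\hat{\mathcal S}$, $Q=\mathcal T$ and $Q'=\mathcal S$, completes the proof. $\square$
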